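# Over-the-Air Federated ADMM with Last-Iterate Convergence under Arbitrary Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog federated ADMM (A-FADMM), due to Elgabli, Park, Ben Issaid, and Bennis, aggregates models over the air without channel inversion. Under time-varying channels its main theorem is a one-step inequality, and convergence follows only for static channels. We show that this gap is real: under Rayleigh block fading, A-FADMM can diverge exponentially, almost surely, on a scalar quadratic problem. We then propose *anchored A-FADMM (AA-FADMM)* and analyze it under the same hypotheses, namely closed proper convex losses with a saddle point. It converges on every channel sequence whose links have infinite cumulative gain. Under stationary ergodic fading, its last-iterate residuals and optimality gap are $O(1/k)$ after $k$ rounds. A coded version keeps this rate under receiver noise and a peak power limit, at any signal-to-noise ratio. That version converges whenever each worker has infinite cumulative gain, and we prove that no scheme can guarantee convergence otherwise.

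## I. Introduction

In over-the-air federated learning (FL), all workers transmit on the same subcarriers, and the parameter server (PS) receives the sum of their signals. This saves bandwidth, but fading multiplies each signal by a different coefficient. The usual remedy is to invert the channel and silence the links whose gain is below a threshold [2], [3].

Elgabli et al. [1] instead absorb the gains into the penalties of the alternating direction method of multipliers (ADMM). For noise-free channels and closed proper convex losses, their Theorem 1 says that one iteration does not increase a weighted distance to a saddle point. The weights are the current gains, so these inequalities cannot be chained when the channel changes. Their Corollary 1 gives convergence for static channels, without a rate.

Other over-the-air analyses use stronger assumptions on the losses. For smooth strongly convex losses, [3] obtains an $O(1/k)$ rate, and [4] obtains linear convergence up to an error floor. The recent method of [5] treats smooth nonconvex losses under general fading laws, provided that link activations are independent with probabilities bounded below. In optimization, the classical analysis of varying ADMM penalties requires summable changes [6], and random block splitting requires independent activations [7]. Kovalev et al. [8] obtain the optimal $O(1/k)$ rate on time-varying networks for Lipschitz losses, with noiseless messages and a uniform connectivity bound in every round. To our knowledge, no earlier result covers the function class of [1] under arbitrary fading.

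Our method keeps the penalties fixed and lets the channel determine only how much of a message is delivered. We establish the following results.

- **Time-varying channels (Theorem 1).** A Lyapunov function with channel-independent weights is non-increasing on every channel sequence. It yields convergence, last-iterate rates, and a finite total energy for the data symbols. Under Rayleigh block fading the rate is $O(1/k)$.
- **Noisy channels (Theorem 2).** We characterize the channel sequences on which exact convergence is possible under noise and a peak power limit. The rate remains $O(1/k)$ under ergodic fading, with no error floor and no factor $\log k$.
- **Divergence (Theorem 3).** A-FADMM itself can diverge almost surely for every coherence time of at least five iterations. A change of algorithm is therefore necessary.

Several ingredients are known. Anchoring is Halpern's iteration [9], [10], whose $O(1/k)$ residual bounds appear in [11]–[13]. Our potential is modeled on [13]. Inexact accelerated variants use square-summable scaled errors [14] or stale oracles [15]. Sending the difference from the last delivered value is the idea of EF21 [16], and our pilot resembles the auxiliary mass in ratio consensus [17]. The coded version combines zooming quantization [18], computation over multiple-access channels [19], and rewinding after errors [20]. The divergence proof follows the method of Pastur and Figotin [21].

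Section II describes the algorithms and Section III states their guarantees. Section IV proves the divergence result, Section V concludes, and Section VI contains the remaining proofs.

## II. Anchored Analog Federated ADMM

### A. Problem Formulation

There are $N$ workers and $d$ subcarriers, one per model coordinate. The problem is

$$
\min_{\Theta,\theta}\ F(\theta)=\sum_{n=1}^N f_n(\theta_n)\quad\text{s.t.}\quad \theta_n=\Theta\in\mathbb R^d\quad\forall n .
$$

Throughout, as in [1], each $f_n$ is closed, proper, and convex, and the Lagrangian has a saddle point. That is, some $(\Theta^\star,\mu^\star)$ satisfies

$$
-\mu_n^\star\in\partial f_n(\Theta^\star)\quad\forall n,\qquad \sum_n\mu_n^\star=0. \tag{1}
$$

We write $F^\star$ for the optimal value. In round $k$, worker $n$ sends $x^k_{n,i}\in\mathbb C$ on subcarrier $i$, and the PS receives

$$
y_i^k=\sum_n h^k_{n,i}x^k_{n,i}. \tag{2}
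$$

A *link* is a pair $(n,i)$. Each worker knows its own current coefficients, and the downlink is error-free. Noise is added in Section II-E.

Fix reference gains $\nu_{n,i}>0$, for example $\nu\equiv1$. On $\mathbb R^{N\times d}$ we use

$$
\langle v,v'\rangle=\sum_{n,i}\nu_{n,i}v_{n,i}v'_{n,i},\qquad \bar v_i=\frac{\sum_n\nu_{n,i}v_{n,i}}{\sum_n\nu_{n,i}},
$$

and the associated norm $\|\cdot\|$. We identify a vector of $\mathbb R^d$ with its $N$-fold copy, so that $v\mapsto\bar v$ is an orthogonal projection.

### B. Primal, Dual, and Global Model Updates

Fix $\rho>0$. A state $s\in\mathbb R^{N\times d}$ determines the global model, dual variables, local models, and residual by

$$
\begin{aligned}
\Theta&=\bar s,\qquad \mu_{n,i}=\rho\nu_{n,i}(s_{n,i}-\Theta_i),\\
\theta_n&=\arg\min_{v}\Big\{f_n(v)+\sum_i\big[\mu_{n,i}v_i+\tfrac\rho2\nu_{n,i}(v_i-\Theta_i)^2\big]\Big\},\\
r(s)&=\theta-\Theta .
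\end{aligned}\tag{3}
$$

Worker $n$ needs only $s_n$ and $\Theta$ to evaluate its part of (3). We have $\sum_n\mu_n=0$ and $0\in\partial f_n(\theta_n)+\mu_n+S_n$, where $S_{n,i}=\rho\nu_{n,i}r_{n,i}$. Thus the primal residual $r$ also determines the dual residual $S$, and the zeros of $r$ correspond exactly to the solutions of (1).

These zeros form a closed convex set (Appendix A). Let $s^\star$ be its point of least norm, let $(\Theta^\star,\mu^\star)$ be the corresponding solution, and put

$$
D^2=\|s^\star\|^2=\sum_{n,i}\Big[\nu_{n,i}(\Theta_i^\star)^2+\frac{(\mu^\star_{n,i})^2}{\rho^2\nu_{n,i}}\Big].
$$

AA-FADMM runs in *frames* $j=1,2,\dots$, each lasting one or more rounds. It starts from $s^1=\hat u^0=0$. In frame $j$, the workers evaluate (3) at $s^j$ and form

$$
u^j=j\,r^j,\qquad m^j=u^j-\hat u^{j-1}. \tag{4}
$$

They then transmit the message $m^j$. Adding its delivered part to $\hat u^{j-1}$ gives $\hat u^j$, and the undelivered part is $e^j=u^j-\hat u^j$. The frame ends with

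$$
s^{j+1}=\frac{j\,s^j+\hat u^j}{j+1}. \tag{5}
$$

### C. Time-varying Channel

At the start of frame $j$, each link sets a backlog $b_{n,i}=m^j_{n,i}$ and a pilot $p_{n,i}=1$. In each round $k$ of the frame it sends

$$
x^k_{n,i}=(h^k_{n,i})^*\,\frac{\nu_{n,i}}{\max\{\nu_{n,i},|h^k_{n,i}|^2\}}\,(b_{n,i}+\mathrm i\,p_{n,i}). \tag{6}
$$

This is the conjugate precoder of [1], with a power back-off on strong links. Its modulus is at most $\min\{|h^k_{n,i}|,\sqrt{\nu_{n,i}}\}$, so a weak link is neither inverted nor silenced. The PS receives

$$
y_i^k=\sum_n\nu_{n,i}a^k_{n,i}(b_{n,i}+\mathrm i\,p_{n,i}),\qquad a^k_{n,i}=\min\Big\{1,\frac{|h^k_{n,i}|^2}{\nu_{n,i}}\Big\}.
$$

The worker then multiplies $b_{n,i}$ and $p_{n,i}$ by $1-a^k_{n,i}$.

### D. Uploading and Downloading Information

After each round, the PS tests whether to end the frame. Either of two rules may be used. Each waits until a monitored sum has fallen by a factor $\Lambda$.

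- **Pilot rule.** Stop when $\sum_{n,i}\nu_{n,i}p_{n,i}\le\nu_{\min}/4$, where $\nu_{\min}=\min_{n,i}\nu_{n,i}$. Here $\Lambda=4\sum_{n,i}\nu_{n,i}/\nu_{\min}$, which is $4Nd$ for $\nu\equiv1$. The PS tracks the sum by subtracting $\sum_i\operatorname{Im}y_i^k$, so no side channel is needed.
- **Norm rule.** Stop when $\|b\|^2\le\|m^j\|^2/16$. Here $\Lambda=16$. Each worker reports its share of these two numbers on a scalar control channel, like the one used for power control in [1].

When the frame ends, the workers set $\hat u^j=u^j-b$. Since $b_{n,i}=p_{n,i}m^j_{n,i}$, both rules guarantee

$$
\|e^j\|\le\|m^j\|/4. \tag{7}
$$

Summing $\operatorname{Re}y_i^k$ over the frame gives $\sum_n\nu_{n,i}(\hat u^j_{n,i}-\hat u^{j-1}_{n,i})$. The PS therefore knows the weighted mean of $\hat u^j$. It computes $\Theta^{j+1}$ by averaging (5) and broadcasts it. It needs the constants $\sum_n\nu_{n,i}$ and $\nu_{\min}$, but no channel coefficients or statistics.

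### E. Noisy Channel

Now add independent $\mathcal{CN}(0,N_0)$ noise to (2), require $|x^k_{n,i}|^2\le P$, and take $\nu\equiv1$. Noise would accumulate in the running sums above. *Coded AA-FADMM* therefore keeps (3)–(5) but delivers $m^j$ through *bit sums*. In a bit sum, each worker holds one bit and the PS estimates their total.

*Steps.* We first describe the protocol with error-free bit sums. Let $Q=\lceil5\sqrt{Nd}\rceil$, and keep a common scale $\sigma$, initially $1/2$. In one *step*, worker $n$ prepares:

- a flag bit, equal to one if $\max_i|m^j_{n,i}|>\sigma$;
- the binary digits of the $d$ integers $Q+\operatorname{round}(Qm^j_{n,i}/\sigma)$, each clipped to $[0,2Q]$.

The PS obtains and broadcasts the sum in every bit position. If a flag is raised, $\sigma$ is doubled and the frame continues. Otherwise $\hat u^j=\hat u^{j-1}+(\sigma/Q)\operatorname{round}(Qm^j/\sigma)$, the frame ends, and $\sigma$ is halved. The digit sums determine $\Theta^{j+1}$. A worker's bits are thus a function of its loss and the earlier sums, and this function is also defined when those sums are wrong.

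*Trials.* To correct errors, all nodes keep a stack containing the decoded sums of each step. Fix a prime $p_0\in(16N,32N]$. One *trial* proceeds as follows.

1. The PS broadcasts fresh independent uniform coefficients in $\mathbb Z_{p_0}$, one for each integer on the stack.
2. Each worker forms the corresponding linear combination of its own bits modulo $p_0$. It sends the binary digits of this checksum, and its bits for the next step, through bit sums.
3. The PS compares the total of the checksums with the same combination of the stack, modulo $p_0$. If they agree, it pushes the new step. Otherwise it pops the top step, if there is one. It broadcasts the change.

Each trial is padded with $d$ dummy bit sums, so that feedback is needed only between rounds. It then uses a fixed number $J=O(d\ln(2Nd))$ of bit sums. After $\tau$ trials, the output is the iterate (3) determined by the first $\lfloor\tau/2\rfloor$ steps on the stack, or by the whole stack if it is shorter.

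### F. Power Control

For the coded version only, we assume that the channel magnitudes are known causally to all nodes. No side channel carries information about the losses.

Number the subcarrier uses as *slots* $t=(k-1)d+i$, and write $h_n^t=h^k_{n,i}$. Split the slots greedily into consecutive *intervals*, each ending as soon as every worker has accumulated $\sum_t|h_n^t|^2\ge1$. Within an interval, put

$$
c_n^t=\min\Big\{|h_n^t|^2,\ 1-\sum_{t'<t}c_n^{t'}\Big\},\qquad \alpha_t=\max_n\sqrt{c_n^t},\qquad \Omega=\sum_t\alpha_t^2 .
$$

A worker with bit $\xi_n$ sends $\sqrt P\,\xi_n(h_n^t)^*c_n^t/(|h_n^t|^2\alpha_t)$, or zero if $c_n^t=0$. This meets the power limit because $c_n^t\le|h_n^t|\alpha_t$. Since $\sum_tc_n^t=1$,

$$
P^{-1/2}\sum_t\alpha_t\operatorname{Re}y^t\ \sim\ \mathcal N\Big(\sum_n\xi_n,\ \frac{\Omega N_0}{2P}\Big). \tag{8}
$$

A bit sum is repeated over consecutive intervals until $\sum1/\Omega\ge E:=4(N_0/P)\ln(32J)$. The PS averages the estimates (8) with weights proportional to $1/\Omega$, and rounds to the nearest element of $\{0,\dots,N\}$.

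## III. Convergence Analysis

Our Lyapunov function is $V_0=D^2$ and

$$
V_j=\|u^j-s^\star\|^2-2\langle u^j,r^j+s^j-s^\star\rangle+3\|e^j\|^2,\qquad j\ge1. \tag{9}
$$

Its weights do not depend on the channel. The first result holds however the messages are delivered.

**Lemma 1.** *For any choice of the vectors $\hat u^j$ in (4)–(5), we have $V_j\ge0$ and*

$$
V_j\le V_{j-1}+3\|e^j\|^2-\tfrac13\|m^j\|^2, \tag{10}
$$

$$
\|r^j\|\le\frac{D+\sqrt{V_j}}{j},\qquad -\rho D\|r^j\|\le F(\theta^j)-F^\star\le\frac{\rho V_j}{2j}. \tag{11}
$$

*If $e^j\to0$, then $s^j\to s^\star$.*

Appendix A gives the proof. By (10), it suffices to deliver each message to a fixed relative accuracy, so frames need not lengthen as the iterates converge.

Let $j(k)$ be one plus the number of frames completed in rounds $1,\dots,k$. Call a set of consecutive rounds a *window* if the fractions $a^k_{n,i}$ sum to at least one over it on every link. Let $B(k)$ be the largest number of disjoint windows in $\{1,\dots,k\}$.

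**Theorem 1.** *On any noise-free channel sequence, AA-FADMM with either stopping rule has the following properties.*

*(a) Every completed frame satisfies $V_j\le V_{j-1}-\|m^j\|^2/7$.*

*(b) We have $j(k)>B(k)/\lceil\ln\Lambda\rceil$, and the last iterate $j=j(k)$ satisfies*

$$
\|r^j\|\le\frac{2D}{j},\qquad |F(\theta^j)-F^\star|\le\frac{2\rho D^2}{j}. \tag{12}
$$

*(c) If $\sum_k|h^k_{n,i}|^2=\infty$ on every link, then $j(k)\to\infty$, $\theta_n^j\to\Theta^\star$, $\Theta^j\to\Theta^\star$, and $\mu^j\to\mu^\star$.*

*(d) The energy of the symbols (6), excluding pilots and summed over all links and all rounds, is at most $7D^2$.*

The proof is in Appendix B. The gains may be correlated or adversarial, may vanish for long periods, and may tend to zero. The limit is the same for all channel sequences in (c). For standard channel models, $j(k)$ grows linearly.

**Corollary 1.** *In the setting of Theorem 1, the following statements hold.*

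*(a) For a static channel with $\nu_{n,i}=|h_{n,i}|^2>0$, we have $j(k)=k+1$.*

*(b) If the channel process is stationary and ergodic, and each link is nonzero with positive probability, then $\liminf_k j(k)/k>0$ almost surely.*

*(c) Let $\mathcal F_k$ be the history through round $k$. If $\mathbb E[a^{k+T}_{n,i}\mid\mathcal F_k]\ge q>0$ for all $n,i$ and $k\ge0$, then*

$$
\mathbb E\sup_k\frac{k}{j(k)}\le\frac{T(4+\ln\Lambda)}{q}.
$$

See Appendix C. For example, consider unit-variance Rayleigh fading redrawn every $T$ rounds, with $\nu\equiv1$. Part (c) applies with $q=1-1/e$, and the norm rule gives, for all $N$ and $d$,

$$
\mathbb E\sup_k k\|r^{j(k)}\|\le22\,TD,\qquad \mathbb E\sup_k k\,|F(\theta^{j(k)})-F^\star|\le22\,T\rho D^2 .
$$

The order $1/k$ matches a known lower bound for perfect links. For Lipschitz convex losses in high dimension, deterministic methods need $\Omega(N/\epsilon)$ subgradient or proximal queries to reach accuracy $\epsilon$ [22]. With one query per worker per round, this is $\Omega(1/\epsilon)$ rounds.

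We next turn to noise. Let $M(k)$ be the number of intervals of Section II-F completed by round $k$, and put $\ell=\ln(2Nd)$.

**Theorem 2.** *Fix $P,N_0>0$ and a channel sequence, and consider the condition*

$$
\sum_{k}\sum_{i}|h^k_{n,i}|^2=\infty\quad\text{for every worker } n. \tag{13}
$$

*(a) If (13) holds, the output of coded AA-FADMM converges almost surely to $(\Theta^\star,\mu^\star)$. Almost surely, for all large $k$, the output after round $k$ satisfies (12) with $D^2$ replaced by $D^2+1$ and with*

$$
j\ \ge\ \frac{c\,M(k)}{d\,\ell\,\big(1+\ell\,(N_0/P)\min\{N,\ kd/M(k)\}\big)}, \tag{14}
$$

*where $c>0$ is an absolute constant.*

*(b) If (13) fails, no scheme in which the losses reach the PS only through the noisy, power-limited uplink has a PS output that converges almost surely to a minimizer on all convex quadratic problems with a solution. This holds even with unlimited feedback and advance knowledge of the channel.*

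Appendix D contains the proof. For fading that is independent of the noise and checksum coefficients, we apply the theorem conditionally on the channel. In the setting of Corollary 1(b), $M(k)\ge B(k)$ grows linearly, so the rate is $O(1/k)$ almost surely.

For independent Rayleigh slots, an interval is longer than $t$ with probability at most $N(1-1/e)^t$. Hence $kd/M(k)$ tends to a limit of order at most $\ell$, and (14) gives

$$
j\ge \frac{c'k}{\ell^2(1+\ell^2N_0/P)}
$$

for an absolute constant $c'>0$. The number of rounds per iteration is thus only polylogarithmic in the number of workers.

## IV. Divergence Analysis

We now show that the conclusions of Theorem 1 fail for the original algorithm. Write $w_{n,i}=|h^{k+1}_{n,i}|^2$. In the real dual variables $\mu$ used in [1, Section III], noise-free A-FADMM is

$$
\begin{aligned}
0&\in\partial_if_n(\theta_n^{k+1})+\mu^k_{n,i}+\rho w_{n,i}(\theta^{k+1}_{n,i}-\Theta_i^k),\\
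\Theta_i^{k+1}&=\frac{\sum_n(w_{n,i}\theta^{k+1}_{n,i}+\mu^k_{n,i}/\rho)}{\sum_nw_{n,i}},\\
\mu^{k+1}_{n,i}&=\mu^k_{n,i}+\rho w_{n,i}(\theta^{k+1}_{n,i}-\Theta_i^{k+1}).
\end{aligned}\tag{15}
$$

When a coefficient changes, the worker keeps $\theta^{k+1}_{n,i}=\theta^k_{n,i}$ and overwrites $\mu^k_{n,i}$ so that the first relation holds. If the channel changes in every round, the local models therefore never move. Longer coherence times lead to a different failure.

**Theorem 3.** *Let $d=1$, $f_1(v)=\rho N^2v^2/2$, and $f_2=\dots=f_N=0$. Let the coefficients be independent $\mathcal{CN}(0,1)$ variables, redrawn every $T\ge2$ iterations. Let $X_l=(\Theta,\theta_1)$ be the A-FADMM iterate at the end of block $l$, and suppose $X_1\ne0$. There are constants $C_T,N_T$ such that, for $N\ge N_T$, almost surely*

$$
\limsup_{l\to\infty}\left|\frac{\ln|X_l|}{l}-\frac{(T-1)(T-4)}{8N}\right|\le\frac{C_T}{N^{3/2}} .
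$$

*In particular, for every $T\ge5$ and all sufficiently large $N$, A-FADMM diverges exponentially almost surely.*

The case $T=10$ is the fading model simulated in [1].

*Proof.* We write each block as a random $2\times2$ matrix and expand the growth rate of the product.

**The block matrix.** Dividing $f_1$ and $\mu$ by $\rho$, we may take $\rho=1$. Put $g=f_1'(\theta_1)=N^2\theta_1$, $w=|h_1|^2$, and $W=\sum_n|h_n|^2$. In both kinds of iteration, substituting the first relation of (15) into the other two gives

$$
\Theta^+=\Theta-g^+/W,\qquad \mu_1^+=-(1-w/W)g^+ .
$$

In the first iteration of a block, $g^+=g$. In each of the other $T-1$ iterations,

$$
g^+=\beta\big[w\Theta+(1-w/W)g\big],\qquad \beta=(1+w/N^2)^{-1}.
$$

Let $\omega=\sqrt{T(T-1)/N}$. From now on, represent $X_l$ in the coordinates $(\Theta,\ \omega g/(T-1))$, which does not affect its growth rate. One block multiplies the state by

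$$
\mathsf M=(\mathsf{SK})^{T-1}\mathsf S,\qquad
\mathsf S=\begin{pmatrix}1&-\frac{\omega N}{TW}\\0&1\end{pmatrix},\qquad
\mathsf K=\begin{pmatrix}1&0\\ \frac{\omega\beta w}{T-1}&\beta(1-\frac wW)\end{pmatrix}.
$$

These block matrices are independent, identically distributed, and almost surely invertible.

Below, $T$ is fixed and $N\to\infty$. The variable $w$ is exponential with mean one, and $W$ is Gamma with shape $N$. Hence $N/W=1+O(\omega)$ in every fixed $L^p$, and

$$
\mathsf M=I+\omega\mathsf A+\omega^2\mathsf B,\qquad \mathsf A=\begin{pmatrix}0&-1\\w&0\end{pmatrix},
$$

where $\mathsf B$ is bounded in every fixed $L^p$. Expanding the determinant gives $\det\mathsf M=1+\omega^2(\operatorname{tr}\mathsf B+w)+O(\omega^3)$. On the other hand,

$$
\det\mathsf M=[\beta(1-w/W)]^{T-1}=1-\omega^2w/T+O(\omega^3).
$$

Comparing the two expressions yields

$$
\mathbb E\operatorname{tr}\mathsf B=-1-1/T+O(\omega). \tag{16}
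$$

**One-block expansions.** Let $z=(\cos\psi,\sin\psi)^\top$, and let $\psi^+$ be the angle of $\mathsf Mz$. On the event $\|\mathsf M-I\|\le1/2$, we can Taylor expand $\ln|\mathsf Mz|$ and $\psi^+-\psi$. The complementary event has probability $O(\omega^8)$ by Markov's inequality.

To control that event, note that

$$
\frac{\det\mathsf M}{\|\mathsf M\|}\le|\mathsf Mz|\le\|\mathsf M\|,\qquad
|\ln\det\mathsf M|\le(T-1)\Big(\frac w{N^2}+\frac{w}{W-w}\Big).
$$

Thus $\ln|\mathsf Mz|$ is bounded in $L^2$, uniformly in $z$ and large $N$. By Cauchy–Schwarz, the complementary event contributes $O(\omega^4)$ to its mean. Uniformly in $\psi$, we obtain

$$
\mathbb E\ln|\mathsf Mz|=\omega^2H(\psi)+O(\omega^3),\qquad
H(\psi)=\mathbb E\big[z^\top\mathsf Bz+\tfrac12|\mathsf Az|^2-(z^\top\mathsf Az)^2\big]. \tag{17}
$$

There is no first-order term because $z^\top\mathsf Az=(w-1)\sin\psi\cos\psi$ has mean zero. The function $H$ is a trigonometric polynomial of degree at most four, with coefficients bounded in $N$. By (16), its average over $\psi$ is

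$$
\bar H=\tfrac12\mathbb E\operatorname{tr}\mathsf B+\tfrac14\mathbb E(1+w^2)-\tfrac18\mathbb E(w-1)^2=\frac18-\frac1{2T}+O(\omega).
$$

Let $\chi$ be the zero-mean trigonometric polynomial with $\chi'=H-\bar H$. Since $\mathbb E\mathsf A$ is the rotation by $\pi/2$, the angle advances by $\omega+O(\omega^2)$ in mean, with mean square $O(\omega^2)$. Therefore

$$
\mathbb E\chi(\psi^+)-\chi(\psi)=\omega\,(H(\psi)-\bar H)+O(\omega^2). \tag{18}
$$

**The growth rate.** Put $Y_l=\ln|X_l|-\omega\chi(\psi_l)$, where $\psi_l$ is the angle of $X_l$. By (17) and (18), each increment of $Y_l$ has conditional mean

$$
\omega^2\bar H+O(\omega^3)=\frac{(T-1)(T-4)}{8N}+O(N^{-3/2}),
$$

uniformly in the past. Its conditional variance is uniformly bounded. The strong law for martingale differences and the boundedness of $\chi$ prove the claim. $\square$

## V. Conclusion

A-FADMM can diverge under time-varying fading. Anchoring and backlog tracking restore convergence for the same class of losses and give an $O(1/k)$ last-iterate rate under ergodic fading. Under noise, (13) is the exact condition for convergence to be achievable. Three questions remain.

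- **Channel Knowledge and Memory:** The coded version uses global knowledge of the gains, an error-free downlink, and a growing stack. We have not shown that (14) survives without these resources.
- **Local Computation:** As in the theory of [1], local minimizations are exact. Stochastic and nonconvex losses are not covered.
- **Privacy:** The PS sees several weighted sums of the same messages. The privacy arguments of [1] do not transfer automatically, and we make no privacy claim.

## VI. Appendices

### A. Proof of Lemma 1

Completing the square in (3) shows that $\theta$ is the proximal point of $F/\rho$ at $2\bar s-s$, in the norm $\|\cdot\|$. Hence $s+2r(s)=2\theta-(2\bar s-s)$ is a composition of two nonexpansive reflections. This is the standard Douglas–Rachford form of ADMM [23]. Expanding the nonexpansiveness inequality gives

$$
\|r(s)-r(s')\|^2+\langle r(s)-r(s'),s-s'\rangle\le0. \tag{19}
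$$

In particular, $\mathcal T(s)=s+r(s)$ is nonexpansive, so the zeros of $r$ form a closed convex set. Taking $s'=s^\star$ in (19) shows that the middle term of (9) is nonnegative. Thus $V_j\ge\|u^j-s^\star\|^2\ge0$, which gives the first bound in (11).

*Descent.* Let $u^0=e^0=0$ and $\Phi_0=0$. For $j\ge1$ put

$$
\Phi_j=\|u^j\|^2-2\langle u^j,r^j+s^j\rangle .
$$

Then $V_j=D^2+\Phi_j+3\|e^j\|^2$ for all $j\ge0$. With $v=u^{j+1}-u^j$, we claim that

$$
\Phi_{j+1}-\Phi_j\le-\|v\|^2+2\langle v,e^j\rangle. \tag{20}
$$

For $j=0$ this is an equality, because $s^1=0$ and $u^1=r^1$. For $j\ge1$, (5) gives

$$
j(s^{j+1}-s^j)=\hat u^j-s^{j+1},\qquad (j+1)(s^{j+1}-s^j)=\hat u^j-s^j .
$$

Apply (19) to $s^{j+1}$ and $s^j$, and multiply by $j(j+1)$:

$$
j(j+1)\|r^{j+1}-r^j\|^2+\langle v,\hat u^j\rangle-\langle u^{j+1},s^{j+1}\rangle+\langle u^j,s^j\rangle\le0 .
$$

Doubling this inequality and inserting the identities

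$$
\begin{aligned}
j(j+1)\|r^{j+1}-r^j\|^2&=\|v\|^2-\langle u^{j+1},r^{j+1}\rangle+\langle u^j,r^j\rangle,\\
2\langle v,\hat u^j\rangle&=\|u^{j+1}\|^2-\|u^j\|^2-\|v\|^2-2\langle v,e^j\rangle
\end{aligned}
$$

proves (20). Since $v=m^{j+1}-e^j$, the right side of (20) equals

$$
-\|m^{j+1}\|^2+4\langle m^{j+1},e^j\rangle-3\|e^j\|^2\le-\tfrac13\|m^{j+1}\|^2+3\|e^j\|^2,
$$

where we used $4\langle m,e\rangle\le\frac23\|m\|^2+6\|e\|^2$. Adding $3\|e^{j+1}\|^2-3\|e^j\|^2$ proves (10).

*Optimality gap.* We omit the superscript $j$. In the weighted inner product, $-\rho(s-\bar s+r)$ is a subgradient of $F$ at $\theta=\bar s+r$, and $-\rho(s^\star-\bar s^\star)$ is a subgradient at $\bar s^\star$. The two subgradient inequalities and orthogonality give

$$
-\rho\langle s^\star-\bar s^\star,r\rangle\le F(\theta)-F^\star\le-\rho\langle r,r+s-\bar s^\star\rangle .
$$

The left side is at least $-\rho D\|r\|$. The right side, multiplied by $j/\rho$, equals

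$$
\tfrac12(\Phi_j-\|u\|^2)+\langle u,\bar s^\star\rangle\le\tfrac12(\Phi_j+D^2)\le\tfrac12V_j .
$$

This completes (11).

*Convergence.* Wittmann's theorem [10] states that, for a nonexpansive map $\mathcal T$ of a Hilbert space with a fixed point, the iteration

$$
\tilde s^{j+1}=\tfrac1{j+1}\tilde s^1+\tfrac j{j+1}\mathcal T(\tilde s^j)
$$

converges to the fixed point nearest to $\tilde s^1$. Take $\tilde s^1=0$, so that $\tilde s^j\to s^\star$. By (5), $(j+1)s^{j+1}=j\mathcal T(s^j)-e^j$. Hence

$$
(j+1)\|s^{j+1}-\tilde s^{j+1}\|\le j\|s^j-\tilde s^j\|+\|e^j\|.
$$

It follows that $\|s^j-\tilde s^j\|\le j^{-1}\sum_{l<j}\|e^l\|$, which tends to zero if $e^j\to0$. $\square$

### B. Proof of Theorem 1

Part (a) follows from (7) and (10), since $\frac13-\frac3{16}>\frac17$.

The iterate and message of a frame do not depend on that frame's error $e^j$. For a frame that is still in progress, we may therefore apply Lemma 1 with $e^j=0$. For every frame that starts, we obtain

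$$
V_j+\tfrac17\sum_{l\le j}\|m^l\|^2\le D^2. \tag{21}
$$

Together with (11), this proves (12).

Under either rule, the monitored sum has one nonnegative term per link. Round $k$ multiplies that term by at most $1-a^k_{n,i}\le\exp(-a^k_{n,i})$. A frame therefore cannot remain open throughout $\lceil\ln\Lambda\rceil$ disjoint windows. At least $\lfloor B(k)/\lceil\ln\Lambda\rceil\rfloor$ frames are completed by round $k$, which proves (b).

The hypothesis of (c) implies $\sum_ka^k_{n,i}=\infty$ on every link, so $B(k)\to\infty$. By (7) and (21), $e^j\to0$. Lemma 1 gives $s^j\to s^\star$, and continuity of the maps in (3) proves (c).

Finally, the data part of a symbol (6) has energy at most $\nu ab^2\le\nu[b^2-(1-a)^2b^2]$, with indices omitted. These bounds telescope over frame $j$ to at most $\|m^j\|^2$. Now (21) proves (d). $\square$

### C. Proof of Corollary 1

*(a)* Here $a^k_{n,i}=1$, so every frame lasts one round.

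*(b)* By the ergodic theorem, $\sum_ka^k_{n,i}=\infty$ almost surely on every link. Choose $K$ such that rounds $1,\dots,K$ form a window with probability at least $1/2$. By the ergodic theorem again, the starting points of windows of length $K$ have density at least $1/2$. Selecting disjoint ones greedily gives $\liminf_k B(k)/k\ge1/(2K)$. Theorem 1(b) completes the argument.

*(c)* Condition on the history at the start of frame $l$, and let $L_l$ be its length. Continue its backlog and pilot recursions past the end of the frame. Every $T$ rounds, the monitored sum contracts in conditional expectation by a factor of at most $1-q$. Markov's inequality gives

$$
\Pr(L_l>x\mid\text{past})\le\Lambda\exp(-q\lfloor x/T\rfloor)\le\Lambda\exp(-q(x/T-1)).
$$

By successive quantile coupling, we may assume that $L_l\le T(1+(\ln\Lambda+Z_l)/q)$, where the $Z_l$ are independent unit exponentials. Their running averages form a reverse martingale. Doob's $L^2$ inequality bounds the expected supremum of those averages by $2\sqrt2<3$. Since $k<\sum_{l\le j(k)}L_l$ and $q\le1$,

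$$
\mathbb E\sup_k\frac{k}{j(k)}\le T\Big(1+\frac{\ln\Lambda+3}{q}\Big)\le\frac{T(4+\ln\Lambda)}q.\qquad\square
$$

### D. Proof of Theorem 2

*The error-free protocol.* Every frame ends after finitely many doublings. Let $\sigma_j$ be the scale at which frame $j$ ends, and put $\sigma_0=1$. Either no doubling occurs in frame $j$, or the scale $\sigma_j/2$ raised a flag. Hence

$$
\sigma_j\le\max\{\sigma_{j-1}/2,\ 2\|m^j\|\},\qquad \|e^j\|^2\le\frac{Nd\,\sigma_j^2}{4Q^2}\le\frac{\sigma_j^2}{100}.
$$

Squaring and summing the first inequality gives $\sum_{l=1}^j\sigma_l^2\le\frac13+\frac{16}3\sum_{l=1}^j\|m^l\|^2$. Summing (10) then yields

$$
V_j+\tfrac16\sum_{l\le j}\|m^l\|^2\le D^2+\tfrac1{100}.
$$

By (11), the bounds (12) hold with $D^2+1$ in place of $D^2$. Moreover $\sum_j\sigma_j^2<\infty$, so $e^j\to0$ and $s^j\to s^\star$. The first $j$ frames contain $j+\log_2\sigma_j$ doublings. For large $j$, they therefore take at most $2j$ steps.

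*Error correction.* By (8), the combined estimate of a bit sum has variance at most $N_0/(2PE)$. Its error probability is at most $2\exp(-PE/(4N_0))=1/(16J)$.

Suppose the stack is not a prefix of the error-free run. At its first incorrect step, the workers' bits are still those of the error-free run. Some stored integer therefore differs from the sum of the corresponding bits. The difference is nonzero modulo $p_0$, since both numbers lie in $\{0,\dots,N\}$. A uniform linear combination misses this discrepancy with probability $1/p_0<1/16$.

Call a trial *bad* if a bit sum is decoded incorrectly or the combination misses a discrepancy. Given the past, a trial is bad with probability at most $1/8$. By the martingale strong law, almost surely at most $\tau/4$ of the first $\tau$ trials are bad, for all large $\tau$.

Let $\Psi$ be the length of the correct prefix of the stack minus the number of steps above that prefix. A good trial either extends a correct stack correctly or pops a step above the correct prefix, so it increases $\Psi$ by one. A bad trial decreases $\Psi$ by at most one. Thus $\Psi\ge\tau/2$ for all large $\tau$. The output is then an iterate of the error-free protocol with index $j>\tau/4$.

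*Counting rounds.* Under (13), $M=M(k)\to\infty$. In each interval, $\Omega\le\sum_{n,t}c_n^t=N$. Since $\alpha_t\le1$, $\Omega$ is also at most the interval's length. The average $\bar\Omega$ over the $M$ intervals therefore satisfies $\bar\Omega\le\min\{N,kd/M\}$.

Give each interval the weight $1/(1+E\Omega)$. The intervals used by one bit sum, finished or not, have total weight below two. Indeed, those before the last have total weight below one by the stopping rule, and the last has weight below one. If $R$ bit sums are complete, Jensen's inequality gives

$$
2(R+1)>\frac{M}{1+E\bar\Omega}.
$$

Substituting $\tau=\lfloor R/J\rfloor$, $J=O(d\ell)$, and $E=O(\ell N_0/P)$ proves (14) for large $k$. Its right side tends to infinity, which completes (a).

*Necessity.* Suppose worker $n$ violates (13). Consider the two problems with $f_n(v)=\frac12\sum_i(v_i\mp1)^2$ and all other losses zero. Their unique minimizers are $\mathbf 1$ and $-\mathbf 1$.

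Let $\mathbb P_+$ and $\mathbb P_-$ be the joint laws of the scheme's random seeds and all received symbols under the two problems. Given the seeds and the past receptions, only worker $n$ can transmit differently. Its two possible symbols differ by at most $2\sqrt P$. The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le\frac{4P}{N_0}\sum_{k,i}|h^k_{n,i}|^2<\infty .
$$

Thus $\mathbb P_+$ is absolutely continuous with respect to $\mathbb P_-$. If the PS output converges to $-\mathbf 1$ almost surely under $\mathbb P_-$, it also does so under $\mathbb P_+$, where the minimizer is $\mathbf 1$. This proves (b). $\square$

## References

[1] A. Elgabli, J. Park, C. Ben Issaid, and M. Bennis, "Harnessing wireless channels for scalable and privacy-preserving federated learning," *IEEE Trans. Commun.*, 2021; arXiv:2007.01790.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

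[3] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," *IEEE Trans. Signal Process.*, 2021.

[4] S. Xia, J. Zhu, Y. Yang, Y. Zhou, et al., "Fast convergence algorithm for analog federated learning," *Proc. IEEE ICC*, 2021.

[5] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832, 2026.

[6] B. S. He, H. Yang, and S. L. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *J. Optim. Theory Appl.*, 2000.

[7] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, 2015.

[8] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

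[9] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, 1967.

[10] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Arch. Math.*, 1992.

[11] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, 2021.

[12] D. Kim, "Accelerated proximal point method for maximally monotone operators," *Math. Program.*, 2021.

[13] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," *Proc. COLT*, 2020.

[14] L. Liang, K.-C. Toh, and J.-J. Zhu, "An inexact Halpern iteration with application to distributionally robust optimization," arXiv:2402.06033, 2024.

[15] N. Nguyen-Trung and Q. Tran-Dinh, "An accelerated fixed-point-based framework with stale-memory oracles for asynchronous algorithms," arXiv:2512.13547, 2025.

[16] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," *Proc. NeurIPS*, 2021.

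[17] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Autom. Control*, 2016.

[18] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, 2000.

[19] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[20] L. J. Schulman, "Communication on noisy channels: A coding theorem for computation," *Proc. FOCS*, 1992.

[21] L. Pastur and A. Figotin, *Spectra of Random and Almost-Periodic Operators*. Springer, 1992.

[22] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Proc. NIPS*, 2016.

[23] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, 1992.
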